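\documentclass[prl,twocolumn]{revtex4}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{times}
\usepackage[colorlinks,linkcolor=blue]{hyperref}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\claim}[2]{\smallskip\noindent\textbf{#1.} \textit{#2}\smallskip}
\newcommand{\pf}{\noindent\textit{Proof.} }
\newcommand{\done}{\hfill$\square$\smallskip}

\begin{document}

\title{Wasserstein Tomography of Matrix Product States\\ from a Number of Copies Independent of the Chain Length}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We show that every matrix product state, pure or locally purified, can be learned from a number of copies that does not depend on the length $n$ of the chain. The error is at most $\epsilon n$ in the quantum Wasserstein distance, and the local dimension, the bond dimension and $\epsilon$ are held fixed. Each site of each copy undergoes the same fixed measurement, and the post-processing takes time $O(n\log^2 n)$. We assume no injectivity, gap, decay of correlations or translation invariance. We also show that few-body marginals, taken on sites that need not be adjacent, determine such a state up to the same error among states of the same bond dimension. Our constants grow very quickly with the bond dimension and with $1/\epsilon$.
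\end{abstract}

\maketitle

Matrix product states (MPS) \cite{FNW} and their locally purified mixed versions \cite{VGC} are the standard description of one-dimensional quantum systems. Landon-Cardinal, Liu and Poulin showed that any pure MPS on $n$ sites can be learned from polynomially many copies, by disentangling one site at a time \cite{LLP,Cramer}. Their method has since been extended to agnostic learning and to other graphs \cite{Bakshi,CMS,CC}.

Two difficulties remain for long chains. First, the number of copies needed for a small trace distance grows at least linearly with $n$, even for product states \cite{RF}. Second, disentangling takes long coherent circuits. Fixed local measurements are much easier, but Ref.~\cite{LLP} observed that local data are degenerate: they miss the phase of a GHZ state, and exponentially many codewords of a convolutional code share the same data. (See also \cite{Jameson}.) This leaves open how much of an arbitrary MPS can be hidden from few-body measurements.

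In this note we prove that the hidden part is an arbitrarily small fraction of the chain, and that both difficulties disappear when error is counted per site. We use the quantum Wasserstein norm \cite{DMTL},
\begin{equation}
\|X\|_{W_1}=\tfrac12\min\Big\{\sum_t\|X_t\|_1 : X=\sum_tX_t,\ \Tr_tX_t=0\Big\},
\end{equation}
where $t$ runs over the sites and the $X_t$ are Hermitian. Suppose that $\|\rho-\sigma\|_{W_1}\le\epsilon n$. If $O$ is a sum of terms of norm at most one, of any weight and range, and each site lies in at most $D$ terms, then $|\Tr O(\rho-\sigma)|\le2D\epsilon n$. The entropies per site are also close \cite{DT}. For classical distributions, the condition says that samples can be coupled so as to differ in at most $\epsilon n$ places on average.

Let $\cM_\chi$ be the set of states of $n$ qudits of dimension $d$ that have a purification $\ket\psi$, with one ancilla at each site, whose Schmidt rank is at most $\chi$ across every cut of the chain. It contains all open-boundary MPS of bond dimension $\chi$, also after single-site noise of any strength. It contains all hidden Markov models with $\chi$ states and arbitrary site-dependent parameters. Periodic MPS lie in $\cM_{\chi^2}$. Throughout, $\chi\ge2$, $0<\epsilon\le1/2$, and
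\[
k=(\chi/\epsilon)^{O(\chi^2)}
\]
is a number independent of $n$, given in Eq.~(\ref{k}).

\claim{Theorem 1}{Fix $d,\chi,\epsilon$ and an informationally complete single-site measurement. Apply it to every site of $2^{O(k)}$ copies of an unknown $\rho\in\cM_\chi$, where the implied constant depends only on the measurement. From the outcomes, a classical algorithm finds a circuit of $O(n)$ channels, each on $O(1)$ qudits, whose output $\tilde\rho$ obeys $\|\tilde\rho-\rho\|_{W_1}\le\epsilon n$ with probability at least $0.9$. The algorithm uses $O(n\log^2n)$ arithmetic operations.}

\claim{Theorem 2}{Let $\rho,\sigma\in\cM_\chi$. If $\|\rho_S-\sigma_S\|_1\le\epsilon/(210\chi^2)$ for every set $S$ of at most $k$ sites, then $\|\rho-\sigma\|_{W_1}\le\epsilon n$.}

The closest earlier results are due to Rouz\'e and Stilck Fran\c{c}a \cite{RF}, who introduced tomography in $W_1$, and to Onorati \textit{et al.}\ \cite{ORFW}. They use $\mathrm{polylog}(n)$ copies. They rely on a transportation-cost inequality or on decay of correlations, and both fail for the GHZ state. Classical shadows \cite{HKP} learn any state from $O(\log n)$ copies, but only in a weaker, local distance \cite{DKP}. Theorem 1 allows long-range correlations at unknown positions and scales, and it removes the dependence on $n$ altogether. Theorem 2 is a uniform, non-stationary, quantum counterpart of Ornstein's notion of a finitely determined process (see \cite{OW}).

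Our method has three drawbacks. The constants are far too large for practical use. The state $\tilde\rho$ has a bond dimension that is bounded but may exceed $\chi$. Finally, features that a few local operations can change, such as the GHZ phase, are not recovered.

\paragraph{Tomography by coarse-graining}
We coarse-grain the chain in $\chi^2$ rounds. The idea is as follows. Suppose that along some stretch the transfer operator nearly preserves $r$ directions and erases all others. Then a few randomly placed measurements make the rest of the stretch nearly a product state, however long it is. If this fails, one of the $r$ directions must have decayed. After coarse-graining, at most $r-1$ directions survive. The resulting hierarchy has bounded height, as in Simon's factorization forests \cite{Simon}. Conditioning on a few random measurements to remove correlations is also a known idea \cite{BH}. Our algorithm never sees the transfer operator, and builds the hierarchy from few-body marginals alone.

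We use the following constants, all of which are polynomial or inverse polynomial in $\chi/\epsilon$:
\begin{gather}
\eta=\frac{\epsilon}{210\chi^2},\quad m=\big\lceil(18\chi^5/\eta)^2\big\rceil,\quad g=(m+1)^3,\nonumber\\
\delta=\frac1{41\chi^2m},\quad \Lambda=\big\lceil2(\chi^2+1)\delta^{-2}\ln(1/\delta)\big\rceil,\\
\ell=4\Lambda+3,\quad K=\frac{56\ell^2}{\eta^2},\quad\gamma=\frac\eta K,\quad B=\frac{8gK}{\gamma}.\nonumber
\end{gather}
We also put $\theta=\eta B^{-\chi^2}$.

Let $\{M_x\}_{x\in\cX}$ be the single-site measurement. Choose Hermitian $\tilde M_x$ with $X=\sum_x\Tr(M_xX)\tilde M_x$ for all $X$, and let $\kappa=\max_x\|\tilde M_x\|_1$. Each round uses a fresh batch of $N$ copies. For a set $S$ of sites, the estimate $\hat\rho_S$ is the average of $\bigotimes_{t\in S}\tilde M_{x_t}$ over the batch.

The algorithm maintains a partition of the chain into intervals called \textit{cells}. Each cell $J$ has a \textit{register}, which is a set of sites $Z_J\subseteq J$, and a \textit{decoder}, which is a channel $\mathcal D_J$ from $Z_J$ to $J$. Writing $Z$ for the union of the registers, the current \textit{error} is
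\begin{equation}
\Big\|\Big(\bigotimes_J\mathcal D_J\Big)(\rho_Z)-\rho\Big\|_{W_1}.
\end{equation}
Initially each site is a cell with the identity decoder. To \textit{discard} a register means to feed its decoder a fixed state instead. For $r=\chi^2,\ldots,1$, round $r$ consists of three steps.

\smallskip\noindent\textit{1. Open gaps.} Take a longest unassigned cell as a seed, and let $w$ be its length. Give each cell $J$ the capped length $\min(|J|,\gamma w)$. Moving right from the seed, group unassigned cells into chunks. A chunk is complete as soon as its capped length reaches $2\ell\gamma w$.

A complete chunk is declared a \textit{gap} if its true length is at most $\eta$ times that of the seed plus the chunks already appended on this side. Every other chunk is appended to the seed. Stop on declaring a gap, or on reaching an assigned cell or the end of the chain. Do the same to the left. The seed and its appended chunks form a \textit{block}. Discard the registers in the new gaps, and those of the cells in the block that are shorter than $\gamma w$. Repeat until all cells are assigned.

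A block together with the gaps created with it is a \textit{unit}. The units partition the chain. Unit $j$ has length $w_j$, and its register $Z_j$ is the union of its surviving registers. We count the two ends of the chain as empty gaps. Then each block is flanked on both sides by gaps, created no later than the block itself.

\smallskip\noindent\textit{2. Test runs.} Rank the units by decreasing length, breaking ties by position. Among the units ranked before $j$, let $\cN_j$ consist of the $2g+m$ nearest to $j$ on each side (or all of them, if there are fewer).

A \textit{run} $A$ is a set of consecutive units. Let $W$ be its total length, and put $p_j=w_j/W$ for $j\in A$. Call $j$ \textit{heavy} if $p_j>1/g$, and \textit{light} otherwise. Draw $m$ units independently from $p$, and let $Q$ be the set of light units drawn. Let $Z_Q$ be the union of their registers, and let $Z_j'$ be the union of the registers of $(\cN_j\cap A)\setminus Q$. For an orthonormal basis $\{\ket y\}$ of $Z_Q$, write $\rho^y=\bra y\rho\ket y$. Given also states $\tau_j^y$ on $Z_j$, define
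\begin{equation}\label{f}
\begin{aligned}
f&=\sum_{j\in A\setminus Q,\ j\text{ light}}p_jf_j,\\
f_j&=\sum_y\big\|\rho^y_{Z_jZ_j'}-\tau_j^y\otimes\Tr_{Z_j}\rho^y_{Z_jZ_j'}\big\|_1 .
\end{aligned}
\end{equation}
Fix finite nets of bases and states, so fine that restricting to them raises $\min f$ by at most $\eta$. The \textit{score} of $(A,Q)$ is the minimum of (\ref{f}) over these nets, computed with the estimates $\hat\rho_{Z_QZ_jZ_j'}$. The run \textit{passes} if its score, averaged over $O(\log n)$ independent draws of $Q$, is at most $5\eta$. A single unit always passes.

\smallskip\noindent\textit{3. Merge.} Let $u$ be the leftmost unit not yet merged. By doubling and then bisection, find $v\ge u$ such that the run $[u,v]$ passes, and either $[u,v+1]$ fails or $v$ is the last unit. Make $[u,v]$ a new cell. Draw a fresh $Q$ for it, and take the basis and states that attain the score. The new register consists of $Z_Q$ and the heavy registers.

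The new decoder first measures $Z_Q$, with outcome $y$. It prepares $\tau_j^y$ on each light register outside $Q$ and a fixed state on $Z_Q$, and leaves the heavy registers alone. It then applies the old decoders. Repeat until all units are merged.

\smallskip
After round $1$, discard all registers but that of the last cell. Use one more batch to estimate the state of this register by a density matrix. Applying the decoders gives $\tilde\rho$.

We next bound the sizes involved. A chunk has capped length at most $3\ell\gamma w$. Its true length is therefore at most $3\ell w$, and it has at most $3\ell$ cells of length $\gamma w$ or more. If $i$ complete chunks are appended on one side, then $(1+\eta)^i\le1+3\ell i$, so $i\le1+6\ell/\eta^2$. Thus at most $8\ell/\eta^2$ chunks are appended per side. It follows that a block has length at most $Kw$ and keeps at most $K$ registers. Its short cells have total length at most $K\gamma w=\eta w$, and its unit has length at most $2Kw$. Altogether, the cells discarded in step 1 have length at most $3\eta n$.

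Each round multiplies the largest register size by at most $K(m+g)$. Let $U_j$ be the union of the registers of $j$ and $\cN_j$. The union of any $m+1$ of the sets $U_j$ has at most
\begin{equation}\label{k}
k=(m+1)(4g+2m+1)\,[K(m+g)]^{\chi^2}
\end{equation}
sites. In particular, only marginals on at most $k$ sites are ever used.

Step 1 and the sets $\cN_j$ cost $O(n\log n)$ operations. For a fixed basis, the minimization in (\ref{f}) splits over $j$ and $y$, so a score costs time linear in the number of units. A new cell of $i$ units needs $O(\log(i+1))$ tests on runs of $O(i)$ units. The total is $O(n\log^2n)$. The decoders form a circuit of $O(n)$ channels of bounded size, in which each $y$ is passed along its cell. Only boundedly many wires from each round cross any cut, so $\tilde\rho$ is a matrix product operator of bounded bond dimension.

\paragraph{Schmidt subspaces}
We now turn to the analysis, in which each site includes its ancilla. For a cut $a\in\{0,\ldots,n\}$, let $L_a$ and $R_a$ project onto the supports of $\ket\psi$ on the sites $\le a$ and $>a$. Put $P_a=L_aR_a$, a projector of rank at most $\chi^2$. For $a\le b\le c$ we have $L_b\le L_a$ and $R_a\le R_b$, and hence
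\begin{equation}\label{semi}
P_aP_b=R_aL_b,\qquad P_aP_bP_c=P_aP_c .
\end{equation}
For the interval $(a,b]$, let $s_1\ge s_2\ge\cdots$ be the singular values of $P_aP_b$. These are correlation coefficients of the kind studied in \cite{Beigi}. Always $s_1=1$ and $s_{\chi^2+1}=0$, and $s_2=0$ if $a=0$ or $b=n$. By (\ref{semi}), enlarging the interval cannot increase any $s_r$.

The product $s_1\cdots s_{r+1}$ is the norm of an exterior power, so it is submultiplicative. Suppose that an interval contains $\Lambda$ disjoint intervals with $s_{r+1}^2\le1-\delta^2$, where $r\le\chi^2$. Then it obeys
\begin{equation}\label{decay}
s_{r+1}\le(1-\delta^2)^{\Lambda/(2r+2)}\le\delta .
\end{equation}

In round $r$, call a gap \textit{opaque} if it has $s_{r+1}\le\delta$. The two ends of the chain are opaque. Call a unit \textit{exposed} if a gap flanking its block is not opaque. The \textit{span} of a run is the smallest interval containing its blocks and the gaps flanking them.

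\claim{Lemma 1}{In round $r$, let the span of a run have $s_r^2\ge1-\delta^2$. There is a projector $\Pi$ of rank $r$ with the following property. Let $O$ act on the block of an unexposed unit of the run, and let $F$ act outside that block and its two flanking gaps. If $\|O\|,\|F\|\le1$, then}
\begin{equation}\label{cluster}
|\bra\psi O(1-\Pi)F\ket\psi|\le1/m .
\end{equation}

\pf Let the span be $(a,b]$. Let $\Pi$ project onto $r$ leading right singular vectors of $P_aP_b$, chosen to include $\ket\psi$. Take $a\le c\le b$ and a unit vector $v$ in the range of $\Pi$. Then $v=P_bv$, so $\|P_cv\|\ge\|P_aP_cP_bv\|\ge s_r$. Thus
\begin{equation}\label{near}
\|(1-P_c)\Pi\|\le\delta,
\end{equation}
and the same holds with $L_c$ or $R_c$ in place of $P_c$.

Let $(c,c']$ be an opaque gap in the span, and put $T=P_cP_{c'}$. Both $T\Pi$ and $\Pi T$ are within $2\delta$ of $\Pi$. So $T$ is within $4\delta$ of $\Pi+T'$, where $T'=(1-\Pi)T(1-\Pi)$. The $(r+1)$th singular value of $\Pi+T'$ is $\|T'\|$, and that of $T$ is at most $\delta$. Hence $\|T'\|\le5\delta$ and $\|T-\Pi\|\le9\delta$.

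Write $[X]=\Pi X\Pi$. Let $F_1$ and $F_2$ be contractions acting to the left and to the right of this gap. By (\ref{near}), $[F_1F_2]$ is within $2\delta$ of $[R_cF_1F_2L_{c'}]=[F_1TF_2]$. Therefore
\begin{equation}\label{fact}
\begin{aligned}
\|[F_1F_2]-[F_1][F_2]\|&\le11\delta,\\
\|[F_1F_2]-[F_2][F_1]\|&\le11\delta .
\end{aligned}
\end{equation}
The second line is the adjoint of the first, applied to $F_1^\dagger$ and $F_2^\dagger$.

Now let the block be flanked by the opaque gaps $(c,c']$ and $(e,e']$. Suppose first that $F=F_1F_2$, with contractions $F_1$ on the sites $\le c$ and $F_2$ on the sites $>e'$. Three uses of (\ref{fact}) give
\[
[F_1OF_2]\approx[F_1O][F_2]\approx[O][F_1][F_2]\approx[O][F_1F_2],
\]
with total error $33\delta$. For general $F$, put $\Gamma=L_cR_{e'}$, which commutes with $O$. Replacing $F$ by $\Gamma F\Gamma$ changes each of $[OF]$ and $[F]$ by at most $4\delta$. Expanding in a left Schmidt basis writes $\Gamma F\Gamma$ as a sum of at most $\chi^2$ products of contractions. Hence
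\[
\|[OF]-[O][F]\|\le(33\chi^2+8)\delta\le1/m .
\]
Take the expectation value in $\ket\psi=\Pi\ket\psi$. \done

\claim{Lemma 2}{In round $r$, let the span of a run have $s_r^2\ge1-\delta^2$, and let exposed units make up at most a fraction $1/g$ of its length. Then $\E_Q\min f\le\eta$.}

\pf Consider the reductions to $Z_j$ of $F\ket\psi\bra\psi$, where $F$ is Hermitian and acts outside block $j$. They form a real space $V_j$ of Hermitian operators. Its dimension is at most $\chi^4$, because the block has Schmidt rank at most $\chi^2$. By Auerbach's lemma and the Hahn--Banach theorem, there are Hermitian $T_{ja}$ and $O_{ja}$ on $Z_j$, with $\|T_{ja}\|_1\le1$ and $\|O_{ja}\|\le1$, such that
\[
X=\sum_{a=1}^{\chi^4}\Tr(O_{ja}X)\,T_{ja}\qquad(X\in V_j).
\]
Take $\tau_j^y=\rho^y_{Z_j}/\Tr\rho^y$, which lies in $V_j$. Outcomes of probability zero can be ignored. Expanding the factor $Z_j$ in (\ref{f}) gives $f_j\le\sum_aD_{ja}$, where
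\[
D_{ja}=\sum_y\big\|\Tr_{Z_j}\big[(O_{ja}-\Tr O_{ja}\tau_j^y)\,\rho^y_{Z_jZ_j'}\big]\big\|_1\le2 .
\]

Draw independent pairs $(j_i,a_i)$ for $i=0,\ldots,m$, with $j_i\sim p$ and $a_i$ uniform. Let $j_1,\ldots,j_m$ be the draws that define $Q$. Put $O_i=O_{j_ia_i}$ if $j_i$ is light, and $O_i=0$ otherwise. If the light units among $j_1,\ldots,j_m$ are distinct, let $\{\ket y\}$ be a joint eigenbasis of $O_1,\ldots,O_m$. Otherwise take any basis. This choice does not depend on $(j_0,a_0)$.

The vectors $v_i=\Pi O_i\ket\psi$ are independent and identically distributed. They have norm at most one and lie in a real space of dimension at most $2\chi^2$. Let $\lambda\in\mathbb R^m$ attain
\[
\omega^2=\min_\lambda\Big\|v_0-\sum_{i\ge1}\lambda_iv_i\Big\|^2+\|\lambda\|^2 .
\]
We bound $\omega$ by a standard leverage-score argument (cf.\ \cite{lev}). With $C=1+\sum_{i\ge0}v_iv_i^{\mathsf T}$, we have
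\[
\omega^2=v_0^{\mathsf T}(C-v_0v_0^{\mathsf T})^{-1}v_0\le2v_0^{\mathsf T}C^{-1}v_0 .
\]
Since $\sum_iv_i^{\mathsf T}C^{-1}v_i\le2\chi^2$, symmetry gives $\E\,\omega^2\le4\chi^2/m$.

Except with probability $(m+1)^2/g\le1/m$, none of $j_0,\ldots,j_m$ is exposed and no light unit occurs twice among them. Suppose that this holds and that $j=j_0$ is light. Put $G=\sum_{i\ge1}\lambda_iO_i$. By (\ref{cluster}), the vectors $(1-\Pi)O_i\ket\psi$ have pairwise overlaps at most $1/m$. So $\|(1-\Pi)G\ket\psi\|^2\le2\|\lambda\|^2$, and $\|G\ket\psi-v_0\|\le\sqrt2\,\omega$.

Let $G\ket y=c_y\ket y$. For suitable contractions $F_y$ on $Z_j'$, and $F=\sum_y\ket y\bra y\otimes F_y$,
\begin{align*}
\sum_y\big\|\Tr_{Z_j}[(O_0-c_y)\rho^y_{Z_jZ_j'}]\big\|_1&=\bra\psi(O_0-G)F\ket\psi\\
&\le1/m+\sqrt2\,\omega,
\end{align*}
where we used (\ref{cluster}) again. Replacing $c_y$ by the conditional mean $\Tr O_0\tau_j^y$ at most doubles each term. So $D_{j_0a_0}\le2/m+2\sqrt2\,\omega$. Averaging, and including the exceptional event, we obtain
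\[
\E f\le2\chi^4\big(2/m+3\chi/\sqrt m\big)\le\eta .
\]
\done

\paragraph{Accuracy}
The test compares each unit with only a bounded number of others. We now show that this suffices. We use the following fact: if $X$ is Hermitian and $\Tr_SX=0$, then $\|X\|_{W_1}\le|S|\,\|X\|_1$. To see this, reset the sites of $S$ one at a time and telescope. Now let $X$ be an operator on the registers whose partial trace over some of them vanishes. If those registers belong to cells or units of total length $w$, then
\begin{equation}\label{cost}
\Big\|\Big(\bigotimes_J\mathcal D_J\Big)(X)\Big\|_{W_1}\le w\,\|X\|_1 .
\end{equation}
In particular, step 1 adds at most $6\eta n$ to the error.

We also use the theorem of Fawzi and Renner \cite{FR}. For any state $\sigma$ on systems $1,2,3$, there is a channel $\mathcal R$ from $2$ to $23$ such that
\begin{equation}\label{FR}
\|\sigma_{123}-\mathcal R(\sigma_{12})\|_1\le2\sqrt{I(1:3|2)} .
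\end{equation}
Entropies $H$ and mutual informations $I$ are in nats.

\claim{Lemma 3}{Step 3 adds at most $\sum W(f+2\eta)$ to the error. The sum is over the merged runs, and $f$ is the true value of (\ref{f}) for the chosen $Q$, basis and states.}

\pf Telescope over the runs. Channels on other runs preserve a vanishing partial trace and do not increase the trace norm. It therefore suffices to treat one run $A$, with the registers in their true state.

For $j\in A\setminus Q$, let $E_j$ consist of all registers outside $A$, together with those of the units of $A\setminus Q$ ranked before $j$. First reset $Z_Q$, which leaves the other registers in the state $\sum_y\rho^y$. By (\ref{cost}) this costs at most $2mW/g\le\eta W$. Then go through the light units outside $Q$ in reverse rank order, replacing $Z_j$ by $\tau_j^y$ in each $\rho^y$. Step $j$ costs at most $w_jf_j^*$, where
\[
f_j^*=\sum_y\big\|\rho^y_{Z_jE_j}-\tau_j^y\otimes\rho^y_{E_j}\big\|_1 .
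\]

To compare $f_j^*$ with $f_j$, insert the units of $A\setminus Q$ one at a time in rank order. Keep the inserted units divided into groups that are consecutive along the chain. The first unit starts a group, and each later unit joins the group of an adjacent inserted unit. A group that reaches size $2g$ is split in half. Let $G_j$ be the registers of the group that $j$ joins, before it joins. Then $G_j\subseteq Z_j'\subseteq E_j$. With $Y$ denoting the outcome, put
\[
I_j=H(Z_j|G_jY)-H(Z_j|E_jY)\ge0 .
\]
For each $y$, apply (\ref{FR}) to $Z_j$, $G_j$ and $E_j\setminus G_j$. The recovery channel maps $\rho^y_{Z_jG_j}$ close to $\rho^y_{Z_jE_j}$, and hence maps $\rho^y_{G_j}$ close to $\rho^y_{E_j}$. By the triangle inequality and concavity, $f_j^*\le f_j+4\sqrt{I_j}$.

Inserting $j$ raises the sum over groups $\sum_GH(Z_G|Y)$ by $H(Z_j|G_jY)$, and splitting a group does not lower it. Let $E$ denote the registers outside $A$. When the set of inserted units is $\mathcal T$, the chain rule gives
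\begin{align*}
\sum_{j\in\mathcal T}I_j&\le\sum_GH(Z_G|Y)-H(Z_{\mathcal T}|EY)\\
&=\sum_GI(Z_G:EZ_{<G}|Y),
\end{align*}
where $Z_{<G}$ denotes the groups to the left of $G$. The units from the first to the last member of $G$, with $Q$ removed, form at most $m+1$ intervals. This region has entropy at most $2(m+1)\ln\chi$ in $\ket\psi$. It contains $Z_G$, and it is disjoint from $E$, $Z_{<G}$ and $Z_Q$. So each term is at most $s=4(m+1)\ln\chi$. There are at most $1+|\mathcal T|/g$ groups.

Take $\mathcal T=\{j\in A\setminus Q:p_j>x\}$ and integrate over $0<x<1/g$. This gives $\sum p_jI_j\le2s/g$, where the sum is over the light units outside $Q$. Hence
\[
\sum p_jf_j^*\le f+4\sqrt{2s/g}\le f+\eta .
\]
\done

With a bounded number of copies, some estimates along a long chain will be badly wrong, so we must track their effect. For a run $A$, define
\[
e(A)=\E_Q\sum_jp_j\big\|\hat\rho_{Z_QZ_jZ_j'}-\rho_{Z_QZ_jZ_j'}\big\|_1,
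\]
with $j$ ranging as in (\ref{f}). We imagine that the draws for the tests are made in advance for all runs. Call $A$ \textit{accurate} if $e(A)\le\eta$ and its averaged score is within $\eta$ of its expected score over $Q$. Let $\alpha_r$ be the length of the union of the inaccurate runs in round $r$.

\claim{Lemma 4}{Suppose that $\E\alpha_r\le\theta n$ for every $r$, and that the final register is estimated with expected trace-norm error at most $\eta$. Then $\E\|\tilde\rho-\rho\|_{W_1}\le\epsilon n/10$.}

\pf Using an estimate changes $f_j$ by at most twice the trace-norm error of that estimate. This has two consequences for an accurate run. If it meets the hypotheses of Lemma 2, its expected score is at most $4\eta$, so it passes. If it passes, its expected score is at most $6\eta$, so the fresh draw in step 3 gives $\E f\le8\eta$. For inaccurate runs we use $f\le2$. By Lemma 3, a whole round therefore adds at most $16\eta n+2\E\alpha_r\le18\eta n$ to the expected error.

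It remains to show that the last cell eventually covers nearly the whole chain. The \textit{window} of a cell consists of the cell, its predecessor and its two successors, as far as these exist. At the start of round $r$, call a cell \textit{good} if its window has $s_{r+1}^2\le1-\delta^2$. Let $\beta_r$ be the total length of the other cells, so that $\beta_{\chi^2}=0$. Let $\beta_0$ be the total length of all cells but the last after round $1$. We claim that
\begin{equation}\label{rec}
\beta_{r-1}\le\alpha_r+B\beta_r .
\end{equation}

A gap with at least $\ell=4\Lambda+3$ good cells contains $\Lambda$ disjoint windows of good cells, so it is opaque by (\ref{decay}). Consider a gap that is not opaque, created with a seed of length $w$. Its capped length is at least $2\ell\gamma w$, and good cells contribute less than half of that amount. So its other cells have total length at least $\gamma w$. The gap flanks at most two blocks, whose seeds have length at most $w$. Their units have total length at most $4Kw$. Hence the exposed units have total length at most $4K\beta_r/\gamma$.

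Now take a new cell $[u,v]$ other than the last, so that $[u,v+1]$ failed. The span of the failed run lies in the window of the new cell. If this span has $s_r^2<1-\delta^2$, then $r\ge2$ and the new cell is good in round $r-1$. Otherwise the failed run is inaccurate, or more than a fraction $1/g$ of it is exposed. The new cells of the first kind have total length at most $\alpha_r$. Each unit lies in at most two of the runs $[u,v+1]$, so those of the second kind have total length at most $2g\cdot4K\beta_r/\gamma=B\beta_r$. For $r\ge2$ the last cell is good, because its window ends at $n$. This proves (\ref{rec}).

It follows that $\E\beta_0\le B^{\chi^2}\theta n=\eta n$. By (\ref{cost}), the final discarding and estimation add at most $3\eta n$ to the expected error. The total is at most $(18\chi^2+3)\eta n\le\epsilon n/10$. \done

\paragraph{Number of copies}
To prove Theorem 1, we verify the hypotheses of Lemma 4. Scores are bounded by $2\kappa^k$, and there are at most $n^2$ runs. By Hoeffding's inequality, $O(\log n)$ draws per test put every averaged score within $\eta$ of its mean, except with probability $\theta/2$. These draws use no further copies.

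For $e(A)$, a union bound over runs would need $\log n$ copies. We use a maximal inequality instead. Condition on the earlier rounds, which fixes the units. Let $x^1,\ldots,x^N\in\cX^n$ be the outcomes of the current batch, and let $\Delta$ be their empirical distribution minus the true one. Draw $j_0,\ldots,j_m$ independently from $p$, and let $S=\bigcup_iU_{j_i}$. By the Cauchy--Schwarz inequality,
\[
e(A)^2\le(\kappa^2|\cX|)^k\,\E_S\|\Delta_S\|_2^2,
\]
where $\Delta_S$ is the marginal of $\Delta$ on $S$. For $z\in\cX^n$, define
\[
\phi_{A,z}(x)=\sum_{j\in A}p_j\,\mathbf 1[x\text{ and }z\text{ agree on }U_j]\in[0,1].
\]
The strings $x$ and $z$ agree on $S$ with probability $\phi_{A,z}(x)^{m+1}$. Hence
\begin{align*}
\E_S\|\Delta_S\|_2^2&=\sum_{z,x}\Delta(z)\Delta(x)\,\phi_{A,z}(x)^{m+1}\\
&\le2\max_z\Big|\sum_x\Delta(x)\,\phi_{A,z}(x)^{m+1}\Big| .
\end{align*}

Fix a site $t$, and let $\xi_1,\ldots,\xi_N$ be independent random signs. Symmetrization costs a factor $2$. The contraction principle for the $(m+1)$-Lipschitz map $\phi\mapsto\phi^{m+1}$ costs a factor $2(m+1)$ (Lemma 6.3 and Theorem 4.12 of \cite{LT}). So, with $c=8(m+1)(\kappa^2|\cX|)^k$,
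\begin{equation}\label{rad}
\E\max_{A\ni t}e(A)^2\le c\;\E\max_{A\ni t,\,z}\Big|\frac1N\sum_i\xi_i\,\phi_{A,z}(x^i)\Big| .
\end{equation}
For a site $t'$ in unit $j$, put
\[
h(t')=\max_z\Big|\frac1N\sum_i\xi_i\,\mathbf 1[x^i\text{ and }z\text{ agree on }U_j]\Big| .
\]
Bounding the squared maximum by the sum of squares over the patterns on $U_j$ gives $\E\,h(t')^2\le1/N$.

The absolute value in (\ref{rad}) is at most the average of $h$ over the sites of $A$. This is at most the Hardy--Littlewood maximal function $h^*(t)$, the largest average of $h$ over an interval containing $t$. The maximal inequality $\|h^*\|_2\le4\|h\|_2$ now yields
\begin{equation}
\frac1n\sum_t\E\max_{A\ni t}e(A)^2\le\frac{4c}{\sqrt N} .
\end{equation}
By Markov's inequality, runs with $e(A)>\eta$ cover an expected fraction at most $4c/(\eta^2\sqrt N)$ of the chain. This is at most $\theta/2$ for some $N=2^{O(k)}$, and then $\E\alpha_r\le\theta n$.

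The final register has at most $k$ sites, so $2^{O(k)}$ copies also suffice to estimate it. There are $\chi^2+1$ batches in all. Lemma 4 and Markov's inequality complete the proof of Theorem 1.

\paragraph{Degeneracy of few-body data}
To prove Theorem 2, run the algorithm with the exact marginals $\rho_S$ in place of all the estimates. They are within $\eta$ of the marginals of both $\rho$ and $\sigma$. Whichever state we regard as the true one, every run has $e(A)\le\eta$, and Lemma 4 applies. The same random output $\tilde\rho$ is thus within expected distance $\epsilon n/10$ of both states, and the triangle inequality finishes the proof.

In particular, states of $\cM_\chi$ with the same $k$-body marginals are all within $\epsilon n$ of each other, even when exponentially many of them are mutually orthogonal. Three examples show the limits of our results.

First, $k$ must grow at least as $1/\epsilon$. Take a product of GHZ states on $k+1$ qubits each, with all signs $+$ or with all signs $-$. The two states have the same $k$-body marginals. The sum of the operators $\sigma_x^{\otimes(k+1)}$ on the factors shows that their distance is at least $\lfloor n/(k+1)\rfloor$.

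Second, marginals on intervals are not enough. Compare the equal mixture of $0^n$ and $1^n$ with the stationary Markov chain that flips with probability $n^{-1/2}$ at each bond. Their marginals on $k$ adjacent sites differ by $O(k/\sqrt n)$. The absolute value of the magnetization shows that their distance is $\Omega(n)$.

Third, Theorem 1 fails in two dimensions. Let $n=L^2$ with $L$ even, and let $C\subset\mathbb F_2^L$ be a linear code of dimension $D=L/2$. Put $\ket{\psi_C}\propto\sum_{x\in C}\bigotimes_i\ket{x_i}^{\otimes L}$, with one row of the lattice for each $i$. This is a projected entangled pair state of bond dimension $2$, since each column can enforce one parity check.

Suppose that $\psi_C$ and $\psi_{C'}$ are both within $n/200$ of some estimate. Then the words of $C'$ have mean distance at most $L/100$ from $C$, so at least $60\%$ of them are within $L/40$ of $C$. These words contain at least $(2^D/10)^D$ ordered bases of $C'$. At most $2^{D+0.17L}$ words are within $L/40$ of $C$. Hence one estimate fits at most $(10\cdot2^{0.17L})^D$ codes, out of at least $2^{L^2/4}$. All the states $\ket{\psi_C}^{\otimes N}$ lie in a common space of dimension $2^{NL}$. So any measurement on $N$ copies succeeds for a uniformly random $C$ with probability at most $2^{NL-0.165L^2+O(L)}$, and $\Omega(\sqrt n)$ copies are needed.

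\paragraph{Conclusion}
At fixed local dimension, bond dimension and Wasserstein error per site, a long chain takes no more copies to learn than a short one. One fixed single-site measurement and nearly linear post-processing suffice for every MPS, pure or locally purified. The result also covers classical hidden Markov models with site-dependent parameters and no mixing assumption: simulate the measurement on the samples and dephase the output. We have not determined the best dependence on $\chi$ and $\epsilon$. In particular, we do not know whether $\mathrm{poly}(d,\chi,1/\epsilon)$ copies suffice when arbitrary measurements are allowed.

\end{document}
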